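# Nobody Needs Euler's Method: A Short Proof of the Rank-1 Linear Relaying Bound on Energy-Per-Bit

Claude

*Autonomous unpublished manuscript*

**Abstract**—This work gives a short, self-contained proof of the upper bound of Kosut, Effros, and Langberg on the minimum energy-per-bit of rank-1 linear codes for the Gaussian relay channel with positive gains. We let the relay forward weighted increments of its running estimate of the transmitted Gaussian symbol. These increments are orthogonal, so the energy and the error of the code are explicit sums in every dimension. The bound is then a limit of Riemann sums.

## I. Introduction

A wireless device that is short of energy is usually short of computing power too. It is therefore natural to ask how much energy a relay can save if it may perform only linear operations. The usual measure is the minimum energy-per-bit, which goes back to Shannon [1] and was studied for Gaussian relay channels in [2]. Kosut, Effros, and Langberg [3] bounded this quantity for linear codes whose input covariance has rank 1. Their numerical results improve on the two-dimensional scheme of [2].

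The only proof of their bound that we know is the original one. It solves a four-dimensional nonlinear boundary value problem and converts the solution into a code by a variant of Euler's method. This requires a convergence theorem for that variant and Lipschitz estimates on a non-convex domain. It also requires a perturbation argument, because the discrete trajectory need not meet its terminal conditions.

The contribution of this work is a proof of the same theorem that needs none of these steps. We exhibit a code whose energy and estimation error can be written down exactly for *any* choice of two monotone sequences. The sequences need not satisfy any recursion, so we may simply sample them from a curve. The curve is the one found in [3]. The result is an achievability bound, and we do not address whether it is tight.

Section II defines the problem and Section III states the theorem. Section IV gives the code, and Section V takes the limit. The three lemmas are proved in the appendices.

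## II. Problem Description

*Notation:* Logarithms written $\log$ are binary, and those written $\ln$ are natural. The norm $\|\cdot\|$ is Euclidean, and $\mathcal L^k$ is the set of strictly lower-triangular real $k\times k$ matrices.

Fix gains $a,b>0$. When the transmitter sends $X_i$ and the relay sends $X_{ri}$, the relay and the receiver observe

$$Y_{ri}=aX_i+Z_{ri},\qquad Y_i=X_i+bX_{ri}+Z_i, \tag{1}$$

where all noise variables are independent $\mathcal N(0,1)$. A rank-1 linear code of dimension $k$ consists of a nonzero $s\in\mathbb R^k$ and a matrix $D\in\mathcal L^k$. The transmitter sends $X=s\Theta$, where $\Theta\sim\mathcal N(0,1)$ is independent of the noise, and the relay sends $X_r=DY_r$. Writing $\Sigma=ss^T$, the quantity to be bounded is defined in [3], following [2], as

$$\mathcal E^*_{\rm 1LR}=\inf_{k,s,D}\ \frac{\operatorname{tr}(\Sigma+a^2D\Sigma D^T+DD^T)}{\dfrac12\log\dfrac{\det\big((I+abD)\Sigma(I+abD^T)+I+b^2DD^T\big)}{\det(I+b^2DD^T)}}. \tag{2}$$

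### A. Prior Bounds

Let $\mathcal E^*$ be the minimum energy-per-bit over all codes. In [2], the cut-set bound and the block-Markov scheme of [4] are shown to give

$$\frac{1+a^2+b^2}{(1+a^2)(1+b^2)}\le\frac{\mathcal E^*}{2\ln2}\le\min\left\{1,\frac{a^2+b^2}{a^2(1+b^2)}\right\}. \tag{3}$$

The results of [2] also give $\mathcal E^*\le\mathcal E^*_{\rm 1LR}$, and show that $k=2$ already beats the upper bound in (3) for some gains. The bound of [3] corresponds to $k\to\infty$.

Our tools are classical: the innovations method [5] and the relation between Gaussian mutual information and minimum mean-square error (MMSE); see, e.g., [6]. Relays that forward estimates appear in [7] for memoryless networks, and in [8], which extends a scheme of Elias to cascades of channels with feedback. From [3] we take the planar system (25) with its invariant, and the monotonicity idea behind Lemma 1. Everything we use from [3] is proved below.

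## III. Main Result

The bound involves two implicitly defined constants. They are supplied by the next lemma, which is stated in [3] and proved here in Appendix A.

**Lemma 1.** Let $A_f,B_f>0$ satisfy $A_f/B_f\le a^2$, and set

$$\phi=A_fB_f+\frac1{A_f}-\frac1{B_f},\qquad f(w)=\frac{\phi w-1+\sqrt{(\phi w-1)^2+4w^3}}{2w^2}. \tag{4}$$

Exactly one pair $(A_0,\psi)$ with $A_0\ge A_f$ and $\psi>0$ satisfies

$$\int_{A_f}^{A_0}\frac{f(w)\,dw}{1+wf(w)^2}=\frac{A_0}{a\psi}-\frac1{B_f}, \tag{5}$$

$$\int_{A_f}^{A_0}\frac{f(w)^2\,dw}{1+wf(w)^2}=\ln\frac{A_0^3B_f}{a^4\psi^2}. \tag{6}$$

Moreover, $A_0=A_f$ if and only if $A_f/B_f=a^2$.

For this pair, put $B_0=f(A_0)$ and

$$Q_1=-\frac1{a^2}+\frac{A_0^3B_f}{a^6\psi^2},\qquad Q_2=-\frac1{b^2}+\frac{A_0^3}{a^5b^2\psi^3}+\frac{A_0^2(A_fB_f^2-1)}{a^4b^2\psi^2B_f}, \tag{7}$$

$$\mathcal E(A_f,B_f)=\frac{Q_1+Q_2}{\frac12\log\left[\frac{A_0}{a^2}\left(\frac1{B_f}+A_0B_0-A_fB_f\right)\right]}. \tag{8}$$

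If $A_f/B_f=a^2$, then $A_0=A_f$, $B_0=B_f$, and $\psi=A_fB_f/a$, so (8) reads $0/0$. The infimum in [3] is written over $A_f/B_f\le a^2$, but these boundary pairs supply no value and we leave them out. Assigning them any limit of interior values would not change the infimum.

**Theorem 1** (Kosut, Effros, and Langberg [3])**.** For all $a,b>0$,

$$\mathcal E^*_{\rm 1LR}\le\inf_{A_f,B_f>0:\ A_f/B_f<a^2}\mathcal E(A_f,B_f). \tag{9}$$

## IV. Recasting the Objective as an Estimation Problem

The numerator in (2) is the energy $\|s\|^2+\mathbb E\|X_r\|^2$. Since $Y=(I+abD)s\Theta+bDZ_r+Z$, the ratio of determinants in (2) is

$$\frac{\det\operatorname{Cov}(Y)}{\det\operatorname{Cov}(Y\mid\Theta)}=\frac1{\operatorname{Var}(\Theta\mid Y)}. \tag{10}$$

The equality follows by expanding $\det\operatorname{Cov}(\Theta,Y)$ with each of its two Schur complements. No estimate of $\Theta$ from $Y$ has mean-square error below $\operatorname{Var}(\Theta\mid Y)$. Applying this to $z^TY/G$, for any $z\in\mathbb R^k$ and $G>0$, gives

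$$\frac1{\operatorname{Var}(\Theta\mid Y)}\ge\frac{G^2}{\mathbb E(G\Theta-z^TY)^2}. \tag{11}$$

We may therefore choose the receiver's weights $z$ first and fit the relay to them.

Take a constant $c>0$ and two sequences

$$1=t_0<t_1<\dots<t_k=L,\qquad N_0\ge N_1\ge\dots\ge N_k=\mu>0. \tag{12}$$

Let $\hat\Theta_i=\mathbb E[\Theta\mid Y_{r1},\dots,Y_{ri}]$ be the relay's running estimate, with $\hat\Theta_0=0$, and let $\xi_i=\hat\Theta_i-\hat\Theta_{i-1}$. Our code is

$$s_i=\frac{\sqrt{t_i-t_{i-1}}}{a},\qquad z_i=\sqrt{N_{i-1}-N_i},\qquad X_{ri}=\frac cb\,z_i\sum_{j<i}\frac{\xi_j}{N_j}. \tag{13}$$

In words, the relay spreads each new increment over the remaining time slots, in proportion to the weight that the receiver gives each slot. The following lemma, proved in Appendix B, evaluates this code.

**Lemma 2.** Given $c>0$ and sequences as in (12), let $v_i=1/t_{i-1}-1/t_i$ and

$$\begin{aligned}
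P&=\frac{L-1}{a^2}+\frac{c^2}{b^2}\sum_{i=1}^k v_i\,\frac{N_i-\mu}{N_i^2},\\
G&=c+\frac1a\sum_{i=1}^k\sqrt{(t_i-t_{i-1})(N_{i-1}-N_i)},\\
V&=N_0-\mu+\frac{c^2}{L}+c^2\mu^2\sum_{i=1}^k\frac{v_i}{N_i^2}.
\end{aligned} \tag{14}$$

Then (13) is a rank-1 linear code with energy $P$ and $\mathbb E(G\Theta-z^TY)^2=V$. Consequently, if $G^2>V$, then

$$\mathcal E^*_{\rm 1LR}\le\frac{P}{\frac12\log(G^2/V)}. \tag{15}$$

## V. From Finite Codes to the Bound

Fix $A_f,B_f>0$ with $A_f/B_f<a^2$. Take $(A_0,\psi)$ from Lemma 1, and set

$$c=\frac{A_0}{a^2\psi},\qquad L=c^2A_0B_f,\qquad \mu=\frac{B_f}{L}=\frac1{c^2A_0},\qquad M=\frac1{B_f}+A_0B_0-A_fB_f. \tag{16}$$

The right sides of (5) and (6) are then $ac-1/B_f$ and $\ln L$. In particular $L>1$, because $A_0>A_f$. The argument of the logarithm in (8) is $A_0M/a^2$, and (7) becomes

$$Q_1=\frac{L-1}{a^2},\qquad b^2Q_2=c^2\left(ac-\frac1{B_f}\right)-(1-c^2A_fB_f). \tag{17}$$

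The next lemma, proved in Appendix C, provides the curve from which we sample.

**Lemma 3.** For these parameters there is a strictly decreasing, continuously differentiable function $N$ on $[1,L]$ with $N(1)=B_0$, $N(L)=\mu$, and

$$\int_1^L\frac{dt}{t^2N}=ac-\frac1{B_f},\qquad \int_1^L\frac{dt}{t^2N^2}=A_0-LA_f,\qquad \int_1^L\sqrt{-N'}\,dt=M-ac. \tag{18}$$

*Proof of Theorem 1.* Apply Lemma 2 with $t_0,\dots,t_k$ equally spaced in $[1,L]$ and $N_i=N(t_i)$. We have $v_i=(t_i-t_{i-1})/(t_{i-1}t_i)$. By the mean value theorem, the $i$th summand in $G$ is $(t_i-t_{i-1})\sqrt{-N'(\tau_i)}$ for some $\tau_i\in[t_{i-1},t_i]$. Hence, as $k\to\infty$, the sums in (14) converge to the corresponding Riemann integrals, which are given by (18). Using (17) and the identity $c^2\mu(A_0-LA_f)=1-c^2A_fB_f$, we obtain

$$\begin{aligned}
P&\to Q_1+Q_2,\\
G&\to c+\frac{M-ac}{a}=\frac Ma,\\
V&\to B_0-\mu+\frac1{A_0B_f}+\mu(1-c^2A_fB_f)=\frac M{A_0}.
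\end{aligned} \tag{19}$$

It remains to check that $G^2>V$ for large $k$. The third integral in (18) gives $M>ac$, so $G^2/V\to A_0M/a^2$. Since $N\ge\mu$, the first integral gives

$$ac\le\frac1{\mu L}+\frac1\mu\int_1^L\frac{dt}{t^2}=\frac1\mu=c^2A_0.$$

Thus $A_0\ge a/c$, and so $A_0M/a^2>1$. Therefore (15) holds for all large $k$, and its right side tends to $\mathcal E(A_f,B_f)$. Taking the infimum over $(A_f,B_f)$ proves (9). ∎

## References

[1] C. E. Shannon, "Communication in the presence of noise," *Proc. IRE*, vol. 37, no. 1, pp. 10–21, 1949.

[2] A. El Gamal, M. Mohseni, and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, pp. 1545–1561, 2006.

[3] O. Kosut, M. Effros, and M. Langberg, "Nobody expects a differential equation: Minimum energy-per-bit for the Gaussian relay channel with rank-1 linear relaying," in *Proc. IEEE Int. Symp. Inf. Theory*, 2024, pp. 3332–3337. Full version: arXiv:2401.15495.

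[4] T. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, pp. 572–584, 1979.

[5] T. Kailath, "An innovations approach to least-squares estimation, Part I: Linear filtering in additive white noise," *IEEE Trans. Autom. Control*, vol. 13, no. 6, pp. 646–655, 1968.

[6] G. D. Forney, Jr., "Shannon meets Wiener II: On MMSE estimation in successive decoding schemes," arXiv:cs/0409011, 2004.

[7] K. S. Gomadam and S. A. Jafar, "Optimal relay functionality for SNR maximization in memoryless relay networks," arXiv:cs/0510002, 2005.

[8] E. Domanovitz, A. Khina, T. Philosof, and Y. Kochman, "Information velocity of cascaded Gaussian channels with feedback," arXiv:2311.14223, 2023.

## Appendix A: Proof of Lemma 1

The function $f$ is smooth and positive on $(0,\infty)$. For each $A_0\ge A_f$, equation (5) therefore determines exactly one $\psi>0$. Substitute it into (6), and use $\frac{f^2}{1+wf^2}=\frac1w-\frac1{w(1+wf^2)}$. Then (6) becomes

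$$2\ln\left(\frac1{B_f}+\int_{A_f}^{A_0}\frac{f\,dw}{1+wf^2}\right)+\int_{A_f}^{A_0}\frac{dw}{w(1+wf^2)}=\ln\frac{a^2}{A_fB_f}. \tag{20}$$

The left side is continuous and strictly increasing in $A_0$. It is unbounded, because $wf(w)^2\to1$ as $w\to\infty$, so the second integral diverges. At $A_0=A_f$ it equals $\ln(1/B_f^2)$. This is at most the right side, with equality exactly when $A_f/B_f=a^2$. The lemma follows from the intermediate value theorem. ∎

## Appendix B: Proof of Lemma 2

Since $t_i=1+a^2\sum_{j\le i}s_j^2$, the scalar Gaussian MMSE formulas give

$$\hat\Theta_i=\frac a{t_i}\sum_{j\le i}s_jY_{rj},\qquad \mathbb E(\Theta-\hat\Theta_i)^2=\frac1{t_i}.$$

So $X_{ri}$ is linear in $Y_{r1},\dots,Y_{r,i-1}$; that is, $X_r=DY_r$ for some $D\in\mathcal L^k$. The $\hat\Theta_i$ are orthogonal projections of $\Theta$ onto nested subspaces. Hence $\xi_1,\dots,\xi_k$ and $\Theta-\hat\Theta_k$ are mutually orthogonal, and $\mathbb E\xi_j^2=v_j$. All of them are independent of the receiver noise $Z$.

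Because $\sum_{i>j}z_i^2=N_j-\mu$, exchanging the order of summation gives

$$\mathbb E\|X_r\|^2=\frac{c^2}{b^2}\sum_{j=1}^kv_j\frac{N_j-\mu}{N_j^2},\qquad b\,z^TX_r=c\sum_{j=1}^k\frac{N_j-\mu}{N_j}\,\xi_j=c\hat\Theta_k-c\mu\sum_{j=1}^k\frac{\xi_j}{N_j}. \tag{21}$$

The first identity and $\|s\|^2=(L-1)/a^2$ show that the energy is $P$. The second identity and $G=c+z^Ts$ show that

$$G\Theta-z^TY=c(\Theta-\hat\Theta_k)+c\mu\sum_{j=1}^k\frac{\xi_j}{N_j}-z^TZ. \tag{22}$$

The terms on the right are orthogonal and $\|z\|^2=N_0-\mu$, so the mean square of (22) is $V$. Now (15) follows from (2), (10), and (11). ∎

## Appendix C: Proof of Lemma 3

By the quadratic formula, for each $A>0$ the number $f(A)$ is the unique positive solution $B$ of

$$AB+\frac1A-\frac1B=\phi. \tag{23}$$

In particular, $f(A_f)=B_f$. For $t\in[1,L]$, define $A(t)$ and $B(t)$ by

$$\int_{A(t)}^{A_0}\frac{f(w)^2\,dw}{1+wf(w)^2}=\ln t,\qquad B(t)=f(A(t)). \tag{24}$$

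The integrand is smooth and positive, and by (6) its integral over $[A_f,A_0]$ is $\ln L$. So $(A,B)$ is a smooth path from $(A_0,B_0)$ at $t=1$ to $(A_f,B_f)$ at $t=L$. It satisfies

$$tA'=-A-\frac1{B^2},\qquad tB'=B-\frac1{A^2}. \tag{25}$$

The first equation is the derivative of (24). The second then follows from the derivative of (23), which is $(B-1/A^2)A'+(A+1/B^2)B'=0$.

Set $N=B/t$. Then $N(1)=B_0$ and $N(L)=\mu$, and (25) gives

$$N'=-\frac1{(tA)^2}<0,\qquad (tA)'=-\frac1{t^2N^2},\qquad (AB)'=-\frac1{tA}-\frac1{tB}=-\sqrt{-N'}-\frac1{t^2N}. \tag{26}$$

The substitution $w=A(t)$ turns the left side of (5) into $\int_1^L dt/(tB)$, which gives the first integral in (18). Integrating $(tA)'$ over $[1,L]$ gives the second. Integrating $(AB)'$ shows that the first and third integrals sum to $A_0B_0-A_fB_f$, which gives the third. ∎
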